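\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\emax}{E_{\max}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}

\title{Bethe Approximation, Stable Polynomials and Cycle Packings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bethe approximation $Z_B$, the variational principle behind belief propagation, equals the partition function $Z$ on trees. Straszak and Vishnoi proved that $Z_B\le Z$ for bipartite normal factor graphs with real stable local polynomials. Their work leaves open how accurate $Z_B$ is, whether it can be computed, and what happens without bipartiteness.

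We show that the error is controlled by the number of cycles that can be packed into the graph. If the local polynomials are real stable, or more generally Hurwitz stable, then $Z\le 2^{\nu}Z_B$, where $\nu$ is the fractional cycle packing number. For a graph with $m$ edges and girth $\gamma$ we have $\nu\le m/\gamma$. The bound is tight, allows hard constraints, and does not depend on degrees or weights. The Bethe program is concave on this whole class.

We also prove lower bounds on non-bipartite graphs. For positive local functions, the Bethe approximation is accurate as it stands. For perfect matchings it can overestimate by an infinite factor at any girth. We show that adding Edmonds' odd-set constraints makes it accurate within $e^{O(n/\sqrt\gamma)}$ on every weighted graph with $n$ vertices. In particular, bridgeless cubic graphs of growing girth have $(4/3)^{n/2+o(n)}$ perfect matchings.
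\end{abstract}

\section{Introduction}

Belief propagation estimates the partition function of a factor graph by treating the graph as a tree. Its fixed points are the stationary points of an optimization problem called the Bethe approximation \cite{YFW05}. The usual explanation for its success is that the graphs met in practice have few short cycles. In general this explanation is wrong, because correlations can survive over long distances. Rigorous versions of it usually assume weak interactions, a random graph, or a specific model.

Straszak and Vishnoi \cite{SV} proposed to encode each local function as a polynomial and to look at the zeros of these polynomials. They proved that if the polynomials are real stable and the graph is bipartite, then the Bethe approximation is a lower bound on the partition function. In the other direction they obtain only a factor $2^m$, where $m$ is the number of variables. This factor does not improve as the graph becomes tree-like.

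Bipartiteness is also a real restriction. Subdividing the edges makes any graph bipartite, but it inserts the polynomial $1+xx'$, which is not real stable. The lower bound indeed fails without bipartiteness: an odd cycle has no perfect matching, while the Bethe estimate of their number is $1$.

\medskip
We prove that for stable polynomials the explanation by short cycles is correct, in a sharp quantitative form. The Bethe approximation underestimates the partition function by at most a factor of $2$ per cycle in a maximum fractional cycle packing. Together with \cite{SV}, this shows that it gives the correct free energy on all locally tree-like bipartite real stable factor graphs. We then turn to non-bipartite graphs and bound the overestimate in two settings: positive local functions, and matchings with arbitrary weights. In the second setting the odd-set constraints of Edmonds are the only correction needed at large girth.

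\section{Factor Graphs and Bethe Approximation}

\subsection{Factor Graphs}

A normal factor graph (NFG) $G=(F,E,\{g_a\}_{a\in F})$ is a loopless multigraph with $n$ nodes and $m$ edges, together with local functions $g_a:\{0,1\}^{\partial a}\to\R_{\ge0}$. Here $\partial a$ is the set of edges at $a$. The partition function and the local polynomials are
\[
Z(G)=\sum_{\sigma\in\{0,1\}^E}\prod_{a\in F}g_a(\sigma_{\partial a}),
\qquad
h_a(x_a)=\sum_{\sigma\in\{0,1\}^{\partial a}}g_a(\sigma)\prod_{e\in\partial a}x_{a,e}^{\sigma_e}.
\]

A real polynomial is \emph{real stable} if it does not vanish when all variables have positive imaginary part. A complex polynomial is \emph{Hurwitz stable} if it does not vanish when all variables have positive real part. We call $G$ \emph{stable} if every $h_a$ is Hurwitz stable.

A real stable polynomial with nonnegative coefficients is Hurwitz stable. Indeed, its homogenization is real stable \cite[Theorem 4.5]{BBL09}, and for a homogeneous polynomial the half-plane can be rotated. The converse fails: the parity check $\frac12\prod_e(1+x_e)+\frac12\prod_e(1-x_e)$ on two or more variables is only Hurwitz stable.

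Two parallel edges count as a cycle, and $\gamma$ denotes the girth. We define
\begin{align*}
\nu(G)&=\min\Big\{\sum_{e\in E}\omega_e:\ \omega\ge0,\ \text{the edges of every cycle have total weight}\ge1\Big\},\\
\tau(G)&=\min\Big\{\sum_{a\in F}\omega_a:\ \omega\ge0,\ \text{the nodes of every cycle have total weight}\ge1\Big\}.
\end{align*}
By linear programming duality these are the fractional packing numbers of edge-disjoint and of node-disjoint cycles. Clearly $\nu\le m/\gamma$ and $\tau\le n/\gamma$. If removing $k$ edges leaves girth $\gamma'$, then $\nu\le k+m/\gamma'$. The same holds for $\tau$, with nodes in place of edges.

\subsection{Bethe Approximation}

We write $H(p)$ for the entropy of a distribution $p$, and $H(s)$ for the binary entropy of $s\in[0,1]$. Logarithms are natural. For $f:\{0,1\}^k\to\R_{\ge0}$ let
\[
\emax(f,\beta)=\max\{H(p)+\E_p\log f:\ p\text{ is a distribution on }\operatorname{supp}f\text{ with mean }\beta\},
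\]
with value $-\infty$ if no such $p$ exists. The Bethe partition function is given by
\[
\log Z_B(G)=\max_{\beta\in[0,1]^E}B(\beta),
\qquad
B(\beta)=\sum_{a\in F}\emax(g_a,\beta_{\partial a})-\sum_{e\in E}H(\beta_e).
\]

We use the following standard properties of exponential families; see \cite[Section 3]{WJ08}. Continuity holds because $\emax(f,\cdot)$ is concave and upper semicontinuous on a polytope.

\begin{fact}\label{fact:exp}
The function $\emax(f,\cdot)$ is continuous on $Q=\operatorname{conv}(\operatorname{supp}f)$. Let $\beta$ lie in the relative interior of a face $Q'$ of $Q$. Then the maximizer $p$ is unique, is supported on $Q'$, and satisfies $p(\sigma)\propto f(\sigma)x^\sigma$ there, for some $x>0$. On the relative interior of $Q'$ the function is smooth. Its Hessian is $-C^{-1}$, where $C$ is the covariance of $p$, viewed as an invertible operator on the tangent space of $Q'$.
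\end{fact}

\paragraph{Matchings.}
Call $G$ \emph{linear} if $h_a=c_a+\sum_{e\in\partial a}c_{a,e}x_{a,e}$ for every $a$, and no $h_a$ is zero. Such polynomials are real stable. Give the edge $e=ab$ the weight $\lambda_e=c_{a,e}c_{b,e}$. Attach to every node $a$ a \emph{half-edge} of weight $\lambda=c_a$, which is used when $a$ is unmatched. We call edges and half-edges \emph{elements}. Then $Z(G)$ is the total weight of all matchings. When all $c_a=0$ it counts weighted perfect matchings, so it is an arbitrary nonnegative hafnian.

For $X\subseteq F$, let $\delta(X)$ consist of the edges leaving $X$ and the half-edges at $X$. Write $y(T)=\sum_{e\in T}y_e$. By Edmonds' theorem \cite{Edmonds65}, the convex hull of the matchings is
\[
P=\{y\ge0:\ y(\delta(a))=1\text{ for all }a\in F,\quad y(\delta(X))\ge1\text{ for all $X$ of odd size}\}.
\]
The Bethe objective is $\sum_e y_e\log\lambda_e+H_B(y)$, where $0\log0=0$ and
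\[
H_B(y)=-\sum_{a\in F}\sum_{e\in\delta(a)}y_e\log y_e-\sum_{e\in E}H(y_e).
\]
Its maximum without the odd-set constraints is $\log Z_B(G)$. We denote its maximum over $P$ by $\log Z_{BE}(G)$ and call $Z_{BE}$ the \emph{Bethe--Edmonds} partition function.

\subsection{Related Work}

The lower bound $Z_B\le Z$ was proved for permanents by Gurvits \cite{Gurvits11}, using an inequality of Schrijver \cite{Schrijver98}, and for log-supermodular models by Ruozzi \cite{Ruozzi12}. The theorem of \cite{SV} builds on an inequality of Anari and Oveis Gharan \cite{AO17}. Vontobel \cite{Vontobel13} showed that the Bethe program for permanents is concave.

Sharp upper bounds are known for permanents. Anari and Rezaei \cite{AR} found the optimal universal bound, and Dong and Jain \cite{DJ} found the optimal girth-dependent bound. Further upper bounds for permanents and hafnians appear in \cite{RO}. For permanents, the bounds of \cite{AR,DJ} are sharper than the general girth bounds proved here.

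Asymptotic exactness on locally tree-like graphs is known for several models. These include the ferromagnetic Ising model \cite{DM10}, subgraphs with negatively dependent local constraints \cite{Salez}, perfect matchings of regular bipartite graphs \cite{ACFK}, and Eulerian orientations \cite{BBC}. The last of these works also uses Lee--Yang zeros. Lower bounds for perfect matchings in non-bipartite graphs are harder. For bridgeless cubic graphs, even exponential growth was a long-standing conjecture of Lov\'asz and Plummer, proved in \cite{EKKKN}.

Our proofs borrow several ideas. Lemma~\ref{lem:asano} is the contraction of Asano \cite{Asano}. Deducing decay of correlations from the absence of zeros goes back to Penrose and Lebowitz \cite{PL74}. The covariance bound in Section~\ref{sec:concave} follows \cite{AASV}. In Section~\ref{sec:match} we compare two entropies by tracing their Hessians against a covariance matrix, which reduces the comparison to the dimension of a face. We recall this idea from \cite{OAI}, where it determines the maximum entropy of perfect matchings up to $O(n)$. We prove the version that we need in full. The dimension bound in terms of cycle packings and the penalty that brings the error down to $o(n)$ are the new ingredients.

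\section{Our Contribution}

\subsection{Upper Bound on the Partition Function}

\begin{theorem}[\textbf{Upper Bound via Cycle Packings}]\label{thm:upper}
Every stable normal factor graph $G$ satisfies
\[
Z(G)\le2^{\nu(G)}\,Z_B(G).
\]
\end{theorem}

Every graph with $k$ edge-disjoint cycles carries stable local functions with $Z=2^kZ_B$ (Appendix~\ref{sec:examples}). Hence, on any given graph, the worst value of $\log_2(Z/Z_B)$ lies between the integral and the fractional cycle packing number. Combining Theorem~\ref{thm:upper} with the lower bound of \cite{SV} gives the following.

\begin{corollary}\label{cor:bip}
If $G$ is bipartite and its local polynomials are real stable, then
\[
Z_B(G)\le Z(G)\le2^{\nu(G)}Z_B(G)\le 2^{m/\gamma}Z_B(G).
\]
\end{corollary}

Stability also removes the main computational obstacle, which is the presence of local optima.

\begin{theorem}[\textbf{Concavity}]\label{thm:concave}
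If $h_a$ is Hurwitz stable, then $\emax(g_a,\beta)-\frac12\sum_{e\in\partial a}H(\beta_e)$ is concave in $\beta$. Consequently $B$ is concave for every stable $G$.
\end{theorem}

Thus every stationary point of the Bethe program is a global optimum, and $Z_B$ can be found by convex programming.

\subsection{Lower Bounds without Bipartiteness}

Call $G$ \emph{$K$-soft} if every $g_a$ is positive and changes by a factor of at most $K$ when one variable is flipped.

\begin{theorem}[\textbf{Lower Bound for Soft Constraints}]\label{thm:soft}
Every stable $K$-soft normal factor graph satisfies
$Z(G)\ge(eK)^{-\nu(G)}Z_B(G)$.
\end{theorem}

With hard constraints, odd cycles show that no such bound can hold. For matchings, the next theorem shows that the obstruction lies in the feasible region of the Bethe program and not in its objective.

\begin{theorem}[\textbf{Matchings in General Graphs}]\label{thm:match}
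Every linear normal factor graph satisfies
\[
e^{-236\sqrt{n\,\tau(G)}}\,Z_{BE}(G)\le Z(G)\le e^{\tau(G)}\,Z_{BE}(G).
\]
\end{theorem}

There is no assumption on degrees, weights or connectivity. The objective defining $Z_{BE}$ is concave, and $P$ has a polynomial-time separation oracle \cite{PR82}. The ellipsoid method therefore approximates every nonnegative hafnian deterministically within $e^{O(n/\sqrt\gamma)}$. The theorem also shows that Schrijver's bipartite lower bound is the true growth rate for non-bipartite graphs of large girth.

\begin{corollary}\label{cor:regular}
Let $d\ge2$. Consider a $d$-regular graph with $n$ vertices and girth $\gamma$, in which every odd set of vertices has at least $d$ outgoing edges. Its number of perfect matchings is
\[
\left(\frac{(d-1)^{d-1}}{d^{d-2}}\right)^{n/2}e^{\pm O(n/\sqrt\gamma)},
\]
with an absolute implied constant. For $d=3$ this covers every bridgeless cubic graph.
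\end{corollary}

\subsection{Discussion}

Several questions are not settled here. We have no lower bound for non-bipartite stable factor graphs that have hard constraints and are not linear. We do not know whether $\sqrt{n\tau}$ in Theorem~\ref{thm:match} can be replaced by a quantity close to $\tau$, and the constant $236$ is not optimized. Finally, our results concern the Bethe optimum. They do not assert that the belief propagation iteration converges to it.

\section{Correlations via Polynomials}

\subsection{Operations that Preserve Stability}

Hurwitz stability is preserved by scaling variables by positive numbers. It is also preserved by keeping only the terms on a face of the Newton polytope. Indeed, this restriction is a nonzero limit of normalized rescalings, so Hurwitz's theorem applies. In particular, if a multi-affine polynomial $h_0+x_ih_1$ is Hurwitz stable, then each of $h_0,h_1$ is Hurwitz stable or zero. We need one more operation.

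\begin{lemma}\label{lem:asano}
Let $q=q_{00}+q_{10}u+q_{01}v+q_{11}uv$ be Hurwitz stable, where the $q_{ij}$ are polynomials in other variables. Let $|\kappa|<1$ and $s=(1-\kappa)/(1+\kappa)$. Then $q_{00}+q_{11}+s(q_{10}+q_{01})$ is Hurwitz stable.
\end{lemma}

\begin{proof}
Fix the other variables in the right half-plane and put $u=v=(1-w)/(1+w)$. Then $(1+w)^2q$ is a polynomial of degree at most $2$ in $w$ with no zero in $|w|<1$. Its constant coefficient is $c_0=q_{00}+q_{10}+q_{01}+q_{11}$. Its quadratic coefficient is $c_2=q_{00}-q_{10}-q_{01}+q_{11}$. Hence $c_0\ne0$ and $|c_2|\le|c_0|$. The expression in the lemma equals $(c_0+\kappa c_2)/(1+\kappa)$, which is nonzero.
\end{proof}

\subsection{Decay of Correlations across an Edge}

Fix positive integers $\ell_e$ and $L$ such that $\sum_{e\in\Gamma}\ell_e\ge L$ for every cycle $\Gamma$. By rational approximation, $\sum_e\ell_e/L$ can be made arbitrarily close to $\nu(G)$.

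We give each edge $e=ab$ two separate bits $\xi_{a,e}$ and $\xi_{b,e}$, and write $g(\xi)=\prod_ag_a(\xi_a)$. The edge is \emph{broken} if its two bits differ. For complex $z$ with $|z|<1$ put
\[
s_e(z)=\frac{1-z^{\ell_e}}{1+z^{\ell_e}}.
\]
We will give $\xi$ the weight $g(\xi)\prod_{e\text{ broken}}s_e(z)$. At $z=0$ the nodes are independent, and as $z\to1$ we recover $G$.

Fix an edge $e=ab$ and remove its own factor from the weight. For $i,j\in\{0,1\}$ let
\[
f_{ij}(z)=\sum_{\xi:\ \xi_{a,e}=i,\ \xi_{b,e}=j}g(\xi)\prod_{e'\ne e,\ e'\text{ broken}}s_{e'}(z).
\]

\begin{lemma}[Decay of Correlations]\label{lem:decay}
Let $G$ be stable, and suppose that each bit of $e$ takes both values on $\operatorname{supp}g$. For $t\in(0,1)$ define $k\in(-1,1)$ by
\[
\frac{f_{00}(t)f_{11}(t)}{f_{01}(t)f_{10}(t)}=\Big(\frac{1+k}{1-k}\Big)^2.
\]
Then $|k|\,t^{\ell_e}\le t^L$.
\end{lemma}

\begin{proof}
We extend $k$ to a bounded holomorphic function on the unit disc, and then show that it vanishes to high order at $0$.

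Write $\prod_ch_c=\sum_{i,j}q_{ij}u^iv^j$, where $u=x_{a,e}$ and $v=x_{b,e}$. Since $a\ne b$, all four $q_{ij}$ are nonzero. Hence $q_{ij}$ and $q_{0j}+uq_{1j}$ are Hurwitz stable. Apply Lemma~\ref{lem:asano} to these polynomials at every edge $e'\ne e$, with $\kappa=z^{\ell_{e'}}$. We get $f_{ij}(z)\ne0$, and $f_{0j}(z)+uf_{1j}(z)\ne0$ whenever $\Re u>0$. So $f_{00}/f_{10}$ and $f_{11}/f_{01}$ are nonzero and have nonnegative real part.

Let $\rho(z)$ be the product of their principal square roots. It is holomorphic and $\Re\rho\ge0$. Therefore
\[
k(z)=\frac{\rho-1}{\rho+1}=\frac{f_{00}f_{11}-f_{01}f_{10}}{(\rho+1)^2f_{01}f_{10}}
\]
is holomorphic on the unit disc, and $|k(z)|\le1$.

Next, multiply the factor of each edge $e'=cc'$ other than $e$ by $1+z^{\ell_{e'}}$. It becomes $1+z^{\ell_{e'}}(-1)^{\xi_{c,e'}+\xi_{c',e'}}$. Expanding the product gives
\[
f_{ij}(z)\prod_{e'\ne e}(1+z^{\ell_{e'}})=\sum_{A\subseteq E\setminus e}z^{\ell(A)}f^A_{ij},
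\qquad
f^A_{ij}=\hat g_a^{\,i}(A)\,\hat g_b^{\,j}(A)\prod_{c\ne a,b}\hat g_c(A).
\]
Here $\hat g_c(A)=\sum_\sigma g_c(\sigma)(-1)^{\sigma(A\cap\partial c)}$, and a superscript restricts the sum to that value of $\sigma_e$. The factor at $c$ depends only on $A\cap\partial c$. Up to a factor equal to $1$ at $z=0$, the determinant $f_{00}f_{11}-f_{01}f_{10}$ is
\[
\sum_{A,A'}z^{\ell(A)+\ell(A')}\big(f^A_{00}f^{A'}_{11}-f^A_{01}f^{A'}_{10}\big).
\]
Consider the pairs for which $A\cup A'$ does not connect $a$ to $b$. Exchange $A$ and $A'$ inside the component of $b$ in $A\cup A'$. This is an involution $(A,A')\mapsto(\tilde A,\tilde A')$ on such pairs. It preserves $\ell(A)+\ell(A')$, and $f^A_{00}f^{A'}_{11}=f^{\tilde A}_{01}f^{\tilde A'}_{10}$. So these pairs contribute zero in total. For every other pair, $A\cup A'\cup\{e\}$ contains a cycle, and hence $\ell(A)+\ell(A')\ge L-\ell_e$.

Thus $z^{\ell_e}k(z)$ is bounded by $1$ on the disc and vanishes to order at least $L$ at $0$. The Schwarz lemma gives $|z^{\ell_e}k(z)|\le|z|^L$.
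\end{proof}

\subsection{Proof of Theorem~\ref{thm:concave}}\label{sec:concave}

By continuity it suffices to work in the relative interior of $\operatorname{conv}(\operatorname{supp}g_a)$. We ignore coordinates that are constant there. Let $p(\sigma)\propto g_a(\sigma)x^\sigma$ have mean $\beta$ and covariance $C$. Let $D$ be the diagonal part of $C$, so that $D_{ii}=\beta_i(1-\beta_i)$.

Fix $i$ and write $h_a=h_0+x_ih_1$. By stability, $h_1/h_0$ is nonzero and has nonnegative real part when its variables lie in the right half-plane. For signs $\epsilon_j$ consider
\[
u(\zeta)=\log\frac{h_1}{h_0}\big((x_je^{\epsilon_j\zeta})_{j\ne i}\big).
\]
This function maps the strip $|\Im\zeta|<\pi/2$ into its closure, and $u(0)$ is real. The Schwarz lemma gives $|u'(0)|\le1$. On the other hand,
\[
u'(0)=\sum_{j\ne i}\epsilon_j\big(\E_p[\sigma_j\mid\sigma_i=1]-\E_p[\sigma_j\mid\sigma_i=0]\big)=\sum_{j\ne i}\epsilon_j\frac{C_{ij}}{C_{ii}}.
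\]
Hence $\sum_{j\ne i}|C_{ij}|\le C_{ii}$. So $C\preceq2D$, which implies $CD^{-1}C\preceq2C$. Every tangent direction has the form $Cw$. By Fact~\ref{fact:exp}, the second derivative in this direction is $-w^\top Cw+\frac12w^\top CD^{-1}Cw\le0$. Summing over $a$ gives the claim for $B$. \qed

\section{Proof of the Bounds for Stable Factor Graphs}

We interpolate from independent nodes to $G$ while keeping all marginals fixed. We first study a single edge. We then use Lemma~\ref{lem:decay} to show that each edge of $G$ behaves almost as if it were alone.

\subsection{A Single Edge}

Let $\beta\in(0,1)$. A distribution on $\{0,1\}^2$ with both marginals $\beta$ has the form $p_{01}=p_{10}=y$, $p_{11}=\beta-y$, $p_{00}=1-\beta-y$. As $y$ grows, the ratio $p_{00}p_{11}/y^2$ decreases strictly from $\infty$ to $0$. For $r>0$, let $D_\beta(r)$ be the value of $2y$ at which this ratio equals $r^2$.

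\begin{lemma}\label{lem:edge}
For $r,r'>0$, the difference $D_\beta(r)-D_\beta(r')$ lies between $0$ and $\frac1{1+r}-\frac1{1+r'}$. Moreover, $\int_1^\infty D_\beta(r)\,\frac{dr}r=H(\beta)$.
\end{lemma}

\begin{proof}
Let $u=(p_{00}+p_{11})/y$. Then $1/y=u+2$, and $u\ge2r$ by the inequality of arithmetic and geometric means. Differentiating $2\log r=\log(p_{00}p_{11}/y^2)$ gives
\[
0<-\frac{dD_\beta}{d\log r}=\frac4{1/p_{00}+1/p_{11}+2/y}=\frac4{(u+2)(u/r^2+2)}\le\frac r{(1+r)^2}.
\]
The right side equals $-\frac{d}{d\log r}\frac1{1+r}$, which proves the first claim.

For the second claim, let $J(v)=\max_y\,[H(p)-2vy]$. The maximizer has $r=e^v$, so $J'(v)=-D_\beta(e^v)$. Also $J(0)=2H(\beta)$, and $J(v)\to H(\beta)$ as $v\to\infty$.
\end{proof}

\subsection{The Interpolation}

Fix $\beta$ with $B(\beta)>-\infty$. For $t\in[0,1)$ define
\begin{equation}\label{eq:phi}
\Phi(t)=\max_p\Big[H(p)+\E_p\log g(\xi)+\sum_{e\in E}p(e\text{ is broken})\log s_e(t)\Big].
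\end{equation}
The maximum is over distributions on $\operatorname{supp}g$ under which both bits of every edge $e$ have mean $\beta_e$. By subadditivity of entropy, $\Phi(0)=\sum_a\emax(g_a,\beta_{\partial a})$. The function $\Phi$ is nonincreasing, and we write $\Phi(1)$ for its limit at $1$.

\begin{lemma}\label{lem:interp}
We have $\Phi(1)-B(\beta)=\sum_e\int_0^1I_e(t)\,dt$, where $I_e(t)$ lies between $0$ and
\[
\frac{\ell_e}t\cdot\frac{\zeta}{1+\zeta}
\]
for some real $\zeta=\zeta_e(t)$ with $|\zeta|\le t^L$. If $G$ is $K$-soft, then also $|\zeta|\le(K-1)/(K+1)$.
\end{lemma}

\begin{proof}
The maximizer $p_t$ in \eqref{eq:phi} is unique, hence continuous in $t$. With $r_e=1/s_e(t)$, the envelope theorem gives
\[
\Phi'(t)=-\sum_ep_t(e\text{ is broken})\,\frac{d\log r_e}{dt}.
\]
If $\beta_e\in\{0,1\}$, then $e$ is never broken and $H(\beta_e)=0$, so we take $I_e=\zeta=0$. Now let $0<\beta_e<1$, and fix $t\in(0,1)$.

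The polytope $\operatorname{conv}(\operatorname{supp}g)$ is a product over the nodes, and so is each of its faces. By Fact~\ref{fact:exp},
\[
p_t(\xi)\propto\prod_ag'_a(\xi_a)\prod_{e'\text{ broken}}s_{e'}(t),
\]
where $g'_a$ is obtained from $g_a$ by restricting to a face and multiplying by $x^\sigma$ for some $x>0$. The functions $g'_a$ define a stable NFG on the same graph. Apply Lemma~\ref{lem:decay} to it, and let $k$ be the resulting number. Put $\kappa=t^{\ell_e}$, $\zeta=k\kappa$ and $\rho=(1+k)/(1-k)$. Then $|\zeta|\le t^L$.

The joint law of the two bits of $e$ satisfies $p_{00}p_{11}/(p_{01}p_{10})=(\rho r_e)^2$. So $e$ is broken with probability $D_{\beta_e}(\rho r_e)$. By the integral formula of Lemma~\ref{lem:edge}, the claimed identity holds with
\[
I_e(t)=\big(D_{\beta_e}(r_e)-D_{\beta_e}(\rho r_e)\big)\frac{d\log r_e}{dt}.
\]
The bound on $I_e$ follows from the first part of that lemma, because
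\[
\frac1{1+r_e}-\frac1{1+\rho r_e}=\frac{(1-\kappa^2)k}{2(1+k\kappa)}
\qquad\text{and}\qquad
\frac{d\log r_e}{dt}=\frac{2\ell_e\kappa}{t(1-\kappa^2)}.
\]

Finally, suppose that $G$ is $K$-soft. The face is then a subcube in which both bits of $e=ab$ are free. Flipping $\xi_{a,e}$ shows that $f_{1j}/f_{0j}\in[x_{a,e}/K,\,Kx_{a,e}]$ for both $j$. Hence $\rho\in[1/K,K]$, and $|\zeta|\le|k|\le(K-1)/(K+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $Z(G)>0$. Let $\beta$ be the marginals of the Gibbs distribution of $G$. This distribution, with every bit duplicated, is feasible in \eqref{eq:phi} and breaks no edge. Hence $\Phi(1)\ge\log Z(G)$. By Lemma~\ref{lem:interp},
\[
\log Z(G)-B(\beta)\le\sum_e\ell_e\int_0^1\frac{t^{L-1}}{1+t^L}\,dt=\sum_e\frac{\ell_e}L\log2.
\]
Now use $B(\beta)\le\log Z_B(G)$, and let $\sum_e\ell_e/L$ tend to $\nu(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
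Let $\beta$ maximize $B$, and put $\theta=(K-1)/(K+1)$. Lemma~\ref{lem:interp} and the substitution $u=t^L$ give
\[
\log Z_B(G)-\Phi(1)\le\sum_e\frac{\ell_e}L\int_0^1\frac{\min(u,\theta)}{1-\min(u,\theta)}\,\frac{du}u .
\]
The integral equals $\log\frac1{1-\theta}+\frac\theta{1-\theta}\log\frac1\theta$, which is at most $\log K+1$.

In particular $\Phi(1)>-\infty$. Since $\log s_e(t)\to-\infty$, every limit point $p$ of $p_t$ as $t\to1$ breaks no edge. The last sum in \eqref{eq:phi} is nonpositive, so $\Phi(1)\le H(p)+\E_p\log g\le\log Z(G)$. Again let $\sum_e\ell_e/L$ tend to $\nu(G)$.
\end{proof}

\section{Proof of the Bounds for Matchings}\label{sec:match}

For $y\in P$, let $S(y)$ be the maximum entropy of a random matching with mean $y$. Then
$\log Z(G)=\max_{y\in P}\,[\sum_ey_e\log\lambda_e+S(y)]$.
Theorem~\ref{thm:match} therefore follows from the pointwise estimate
\begin{equation}\label{eq:entropy}
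-236\sqrt{n\tau}\le S(y)-H_B(y)\le\tau\qquad\text{for all }y\in P.
\end{equation}
We first reduce \eqref{eq:entropy} to a statement about the dimensions of the faces of $P$. We prove that statement in Section~\ref{sec:dim}.

\subsection{From Entropy to Dimension}

Fix node weights $\omega$ that attain $\tau=\tau(G)$, and a parameter $\eta\in(0,\frac12]$. For $y\in P$ we use the following notation.
\begin{itemize}
\item $d(y)$ is the dimension of the minimal face of $P$ containing $y$.
\item $E_y$ is the set of elements $e$ with $0<y_e<1$, and $F_y$ is the set of nodes incident to them.
\item A node $a$ is \emph{light} if $0<y(\delta(a)\setminus J)\le\eta$ for some set $J$ of at most three elements. The number of light nodes is $N(y)$.
\end{itemize}

\begin{lemma}[Dimension of a Face]\label{lem:dim}
For every $y\in P$,
\[
-\frac{27}\eta\,\omega(F_y)-4N(y)\ \le\ d(y)-\big(|E_y|-|F_y|\big)\ \le\ \omega(F_y).
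\]
\end{lemma}

Call $f:P\to\R$ \emph{admissible} if it is continuous, and is twice continuously differentiable on the relative interior of every face. Let $C_y$ be the covariance of the maximum entropy matching with mean $y$. Define
\[
\cA f(y)=-\operatorname{tr}\big(C_y\nabla^2f(y)\big),
\]
where the Hessian is taken along the minimal face of $y$. By Fact~\ref{fact:exp}, $S$ is admissible and
\begin{equation}\label{eq:AS}
\cA S(y)=d(y).
\end{equation}

\begin{lemma}\label{lem:max}
If $f$ is admissible, $f\ge0$ at the vertices of $P$, and $\cA f\ge0$ on $P$, then $f\ge0$ on $P$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ and let $y$ minimize $f+\varepsilon S$. The Hessian of this function along the minimal face of $y$ is positive semidefinite. Hence $0\ge\cA(f+\varepsilon S)(y)\ge\varepsilon d(y)$, so $y$ is a vertex. Thus $f+\varepsilon S\ge0$ on $P$. Let $\varepsilon\to0$.
\end{proof}

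\begin{proof}[Proof of Theorem~\ref{thm:match}]
Let $T\subseteq\delta(a)$. A matching contains at most one element of $T$. So the number of its elements in $T$ has variance $s(1-s)$, where $s=y(T)$. If $s\in\{0,1\}$, then $y(T)$ is constant on the minimal face of $y$. Hence, for $\varphi$ continuous on $[0,1]$ and smooth on $(0,1)$, the function $\varphi(y(T))$ is admissible, and
\begin{equation}\label{eq:rule}
\cA\,\varphi(y(T))=\begin{cases}-s(1-s)\varphi''(s)&\text{if }0<s<1,\\0&\text{otherwise.}\end{cases}
\end{equation}
We apply this rule three times.

First, for $e\in E_y$ we get $\cA(-y_e\log y_e)=1-y_e$ and $\cA H(y_e)=1$. Therefore
\begin{equation}\label{eq:AHB}
\cA H_B(y)=\sum_{a\in F_y}\big(|\delta(a)\cap E_y|-1\big)-|E\cap E_y|=|E_y|-|F_y|.
\end{equation}

Second, let $R(y)=-\sum_a\omega_a\sum_{e\in\delta(a)}(1-y_e)\log(1-y_e)$. We have $0\le-(1-s)\log(1-s)\le s$, and for this function the first case of \eqref{eq:rule} gives $s$. Hence
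\begin{equation}\label{eq:AR}
0\le R\le\tau,\qquad\cA R(y)=\omega(F_y).
\end{equation}

Third, let $\varphi(s)=s\log(1+\eta/s)$ and $\Psi(y)=\sum_a\E_T\,\varphi(y(T))$, where $T$ is a uniformly random subset of $\delta(a)$. We have $0\le\varphi\le\eta$ and
\[
-s(1-s)\varphi''(s)=\frac{(1-s)\eta^2}{(s+\eta)^2}.
\]
This is nonnegative, and it is at least $1/8$ for $0<s\le\eta$. Suppose that $a$ is light. With probability at least $1/16$, the set $T$ avoids $J$ and contains a fixed element of $\delta(a)\setminus J$ of positive value. In that case $0<y(T)\le\eta$. Hence
\begin{equation}\label{eq:APsi}
0\le\Psi\le\eta n,\qquad\cA\Psi(y)\ge N(y)/128.
\end{equation}

Both $S$ and $H_B$ vanish at the vertices of $P$. By \eqref{eq:AS}, \eqref{eq:AHB}--\eqref{eq:APsi} and Lemma~\ref{lem:dim}, the functions
\[
H_B+R-S\qquad\text{and}\qquad S-H_B+\frac{27}\eta R+512\,\Psi
\]
satisfy the assumptions of Lemma~\ref{lem:max}. We conclude that
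\[
-27\tau/\eta-512\,\eta n\le S-H_B\le\tau.
\]
Taking $\eta=\frac14\sqrt{\tau/n}$ gives \eqref{eq:entropy}. If $\tau=0$, let $\eta\to0$ instead.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dim}}\label{sec:dim}

Every node outside $F_y$ is covered by an element of value $1$, and all matchings in the minimal face of $y$ contain that element. Deleting these nodes changes none of the quantities in the lemma. So we assume $F_y=F$ and write $w=\omega(F_y)$.

Now $E_y$ is the support of $y$, and every node meets at least two of its elements. From here on all subgraphs use only edges of $E_y$, and all incidence vectors $\chi^T$ are restricted to $E_y$. Any family of disjoint node sets, each inducing a subgraph with a cycle, has at most $w$ members.

Call an odd set $X$ \emph{tight} if $y(\delta(X))=1$. By Edmonds' theorem, $d(y)$ equals $|E_y|$ minus the joint rank of the \emph{degree vectors} $\chi^{\delta(a)}$ and the vectors $\chi^{\delta(X)}$ for tight $X$. Writing $E(X)$ for the edges inside $X$, we have
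\begin{equation}\label{eq:cut}
\chi^{\delta(X)}=\sum_{a\in X}\chi^{\delta(a)}-2\chi^{E(X)}.
\end{equation}

\paragraph{The upper bound.}
Suppose $\sum_ac_a\chi^{\delta(a)}=0$. Then $c_a=-c_b$ along every edge, and $c_a=0$ at every half-edge. So a connected component carries at most one independent relation, and none if it has a half-edge. A component without half-edges has minimum degree at least $2$, so it contains a cycle. The degree vectors therefore have rank at least $|F|-w$, and $d(y)\le|E_y|-|F|+w$.

\paragraph{A laminar family.}
For the lower bound we use the theorem of Cunningham and Marsh \cite{CM78}: for integer edge weights, the dual of the maximum weight matching program has an optimal solution whose odd sets form a laminar family.

Take as weights any nonnegative integer combination of the indicators of $E(X)$ with $X$ tight. The point $y$ is optimal for these weights. By complementary slackness, their restriction to $E_y$ is spanned by the degree vectors and the $\chi^{E(X)}$ of some laminar family of tight sets. There are finitely many laminar families, and $\mathbb N^k$ is not covered by finitely many proper subspaces of $\R^k$. So a single laminar family works for all combinations.

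Using \eqref{eq:cut} and discarding redundant sets, we obtain a laminar family $\cL$ of tight sets. The vectors $\chi^{\delta(X)}$, $X\in\cL$, are linearly independent modulo the degree vectors, and
\[
d(y)\ge|E_y|-|F|-|\cL|.
\]
It remains to show that $|\cL|\le27w/\eta+4N(y)$.

Every $X\in\cL$ contains a cycle. Otherwise $X$ induces a forest, which has a color class $A$ with $|A|\le(|X|-1)/2$. Tightness gives $(|X|-1)/2=y(E(X))\le|A|$. Equality forces $\chi^{E(X)}=\sum_{a\in A}\chi^{\delta(a)}$, which contradicts independence.

\paragraph{Splitting the family into runs.}
View $\cL$ as a rooted forest under inclusion. Its minimal sets are disjoint, so there are at most $w$ of them. Hence at most $w$ sets have two or more children. Each of these at most $2w$ sets starts a chain, which continues upwards through sets with exactly one child. These chains partition $\cL$. If $X$ has exactly one child $X'$, call $X\setminus X'$ its \emph{layer}. All layers are pairwise disjoint.

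Scan each chain upwards. Collect consecutive layers into a \emph{run} for as long as their union induces a forest. When the next layer would create a cycle, mark that layer and start a new run after it. A marked layer and the run before it together contain a cycle, and these node sets are disjoint. So there are at most $w$ marked layers and at most $3w$ runs. Thus
\begin{equation}\label{eq:runs}
|\cL|\le3w+\sum_{\text{runs}}(\text{number of layers in the run}).
\end{equation}

\paragraph{A long run has many light nodes.}
Consider a run with $r\ge1$ layers, given by sets $X_0\subset X_1\subset\dots\subset X_r$ of $\cL$. The set $U=X_r\setminus X_0$ induces a forest. Let $W$ be the set of nodes of $U$ that meet an element of $\delta(U)\cap E_y$. Every node of $U\setminus W$ has degree at least $2$ in the forest. In particular, every tree of the forest meets $W$.

We claim that $|W|\ge r/2$. Consider the $|U|+r$ vectors
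\[
\chi^{\delta(u)}\quad(u\in U),\qquad\qquad\chi^{\delta(X_i)}-\chi^{\delta(X_0)}\quad(1\le i\le r).
\]
The first group is independent, because the coefficients of a relation vanish on $W$ and hence on every tree. The second group is independent modulo the first, by the choice of $\cL$.

All these vectors vanish on elements that do not meet $U$. For $u\in W$, split the elements of $\delta(U)$ at $u$ into two classes: the edges into $X_0$, and the rest. Each of the vectors is constant on each class. So they lie in a space of dimension at most $|E(U)|+2|W|\le|U|+2|W|$. This proves the claim.

The forest degrees sum to at most $2|U|$, so the forest degrees of the nodes in $W$ sum to at most $2|W|$. Hence at least $|W|/2\ge r/4$ nodes of $W$ have forest degree at most $3$. Moreover,
\[
y(\delta(U))\le y(\delta(X_0))+y(\delta(X_r))=2.
\]
So at most $2/\eta$ nodes $u$ satisfy $y(\delta(u)\cap\delta(U))>\eta$. Every other node of $W$ with forest degree at most $3$ is light, with $J$ its set of forest edges. It follows that
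\[
r\le4\,|\{\text{light nodes in }U\}|+8/\eta.
\]
The sets $U$ of different runs are disjoint. Summing in \eqref{eq:runs} gives
\[
|\cL|\le3w+24w/\eta+4N(y)\le27w/\eta+4N(y),
\]
which completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{ACFK} M. Ab\'ert, P. Csikv\'ari, P. Frenkel and G. Kun. Matchings in Benjamini--Schramm convergent graph sequences. \emph{Trans. Amer. Math. Soc.}, 2016.

\bibitem{AASV} Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. \emph{STOC}, 2021.

\bibitem{AO17} N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. \emph{STOC}, 2017.

\bibitem{AR} N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. \emph{SIAM J. Comput.}, 2025.

\bibitem{Asano} T. Asano. Theorems on the partition functions of the Heisenberg ferromagnets. \emph{J. Phys. Soc. Japan}, 1970.

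\bibitem{BBC} F. Bencs, M. Borb\'enyi and P. Csikv\'ari. Number of Eulerian orientations for Benjamini--Schramm convergent graph sequences. Preprint, 2024.

\bibitem{BBL09} J. Borcea, P. Br\"and\'en and T. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 2009.

\bibitem{CM78} W. Cunningham and A. Marsh. A primal algorithm for optimum matching. \emph{Math. Programming Study}, 1978.

\bibitem{DM10} A. Dembo and A. Montanari. Ising models on locally tree-like graphs. \emph{Ann. Appl. Probab.}, 2010.

\bibitem{DJ} D. Dong and V. Jain. Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017.

\bibitem{Edmonds65} J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. \emph{J. Res. Nat. Bur. Standards}, 1965.

\bibitem{EKKKN} L. Esperet, F. Kardo\v{s}, A. King, D. Kr\'al' and S. Norine. Exponentially many perfect matchings in cubic graphs. \emph{Adv. Math.}, 2011.

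\bibitem{Gurvits11} L. Gurvits. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844.

\bibitem{OAI} OpenAI. Entropy and face dimension of the perfect-matching polytope. Preprint, 2026. Cited from memory; no result of it is used here.

\bibitem{PR82} M. Padberg and M. Rao. Odd minimum cut-sets and $b$-matchings. \emph{Math. Oper. Res.}, 1982.

\bibitem{PL74} O. Penrose and J. Lebowitz. On the exponential decay of correlation functions. \emph{Comm. Math. Phys.}, 1974.

\bibitem{RO} Random-order entropy bounds for permanents and two conjectures of Gurvits and Samorodnitsky. arXiv:2612.40351.

\bibitem{Ruozzi12} N. Ruozzi. The Bethe partition function of log-supermodular graphical models. \emph{NIPS}, 2012.

\bibitem{Salez} J. Salez. Weighted enumeration of spanning subgraphs in locally tree-like graphs. \emph{Random Structures Algorithms}, 2013.

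\bibitem{Schrijver98} A. Schrijver. Counting 1-factors in regular bipartite graphs. \emph{J. Combin. Theory Ser. B}, 1998.

\bibitem{SV} D. Straszak and N. K. Vishnoi. Belief propagation, Bethe approximation and polynomials. arXiv:1708.02581.

\bibitem{Vontobel13} P. Vontobel. The Bethe permanent of a nonnegative matrix. \emph{IEEE Trans. Inform. Theory}, 2013.

\bibitem{WJ08} M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}, 2008.

\bibitem{YFW05} J. Yedidia, W. Freeman and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Trans. Inform. Theory}, 2005.

\end{thebibliography}

\appendix

\section{Examples (Cycles and Regular Graphs)}\label{sec:examples}

\paragraph{Tightness of Theorem~\ref{thm:upper}.}
Take any graph with $k$ edge-disjoint cycles. Let $h_a$ be the product of $1+x_{a,e}x_{a,e'}$ over the chosen cycles through $a$, where $e,e'$ are the two edges of the cycle at $a$. This polynomial is Hurwitz stable. Each cycle is either fully present or fully absent, and all other edges are absent. So $Z=2^k$.

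If $B(\beta)>-\infty$, then $\beta$ is constant along each chosen cycle and zero elsewhere. A cycle has as many nodes as edges, so its entropy terms cancel, and $Z_B=1$. On a bipartite graph the real stable factors $x_{a,e}+x_{a,e'}$ give the same two values. Hence the upper bounds in Corollary~\ref{cor:bip} are attained on every bipartite graph whose edges decompose into shortest cycles.

\paragraph{Proof of Corollary~\ref{cor:regular}.}
Take $h_a=\sum_{e\in\partial a}x_{a,e}$, so that $Z(G)$ counts perfect matchings. The Bethe objective is the sum over $a$ of
\[
-\sum_{e\in\partial a}y_e\log y_e-\frac12\sum_{e\in\partial a}H(y_e).
\]
This function is symmetric, and by Theorem~\ref{thm:concave} it is concave on the simplex. So it is largest at $y_e=1/d$, where it equals $\frac12\log\frac{(d-1)^{d-1}}{d^{d-2}}$. The assumption on odd sets says exactly that this point lies in $P$. Therefore
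\[
Z_{BE}(G)=\left(\frac{(d-1)^{d-1}}{d^{d-2}}\right)^{n/2},
\]
and Theorem~\ref{thm:match} with $\tau\le n/\gamma$ gives the claim. In a cubic graph every odd set has an odd number of outgoing edges. If there is no bridge, this number is at least $3$. \qed

\end{document}
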